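# First-Order Delay of Node-Private Network Anomaly Detection: Collusion and the Price of Interaction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study quickest anomaly detection in a network of $N$ nodes when the entire stream of each node must be $(\epsilon,\delta)$-differentially private against an operator that colludes with up to $c$ nodes. The data are i.i.d. before and after the change, the nodes are independent before it, $\delta$ is at most a small multiple of $1/N^2$, and the horizon $T$ grows while the network stays fixed. Without privacy, the delay for independent nodes is $\log T$ divided by the sum of the local Kullback-Leibler divergences. We prove that if communication is one-way, $c\ge1$, and enough nodes are affected, this sum is replaced by a value between two order statistics of the divergences. Both ranks are close to $\epsilon^{-1}\log(1/\delta)$ for small $\delta$. The limit holds for messages of any length and any trusted key setup. A large network of identical nodes is therefore, to first order, exactly as fast as one non-private node, although for $c=0$ it is as fast as $N-O(\epsilon^{-1}\log(1/\delta))$ nodes. We also determine how much interaction restores the gain. With $T^r$ sessions of joint computation, identical independent nodes are faster by exactly $1/(1-r)$, provided this factor is at most $N-O(c+\epsilon^{-1}\log(1/\delta))$. The main tool is a decoupling theorem, which hides arbitrary dependence between nodes from any such one-way detector in a constant fraction of the time steps.**

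***Index Terms*—Network anomaly detection, quickest change detection, node-level differential privacy, secure aggregation, collusion, fingerprinting.**

## I. INTRODUCTION

The main reason to monitor a network jointly is that evidence adds up. If $N$ independent nodes observe the same change, the optimal detection delay is $N$ times shorter than at one node [2]–[4]. The nodes, however, often belong to households, vehicles, or people who do not trust the network operator. Kurt, Yılmaz, Wang, and Mosterman [1] proposed an architecture for this situation. Each node sends a perturbed and masked score, an auxiliary node cancels the masks, and the operator tests the aggregate. The nodes need no coordination.

The guarantee proved in [1] composes in parallel over time, so it protects one observation of one node. Protecting a whole stream of length $T$ with the same mechanism multiplies the noise variance by $T$. This study asks whether any detector can protect a node for its lifetime and still add up the evidence of the network.

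### A. Background

Differential privacy (DP) [5] for streams has two forms [6]. Event-level DP hides one observation. User-level DP, called node-level DP here, hides everything that one participant observes.

Private stream aggregation [7] provides DP without a trusted data collector, and it is normally required to withstand an operator that colludes with some nodes. Collusion has a known consequence when communication is one-way [8], [9]. The coalition can recompute its own messages for other data and rerun the decision rule against the same honest messages. We call this a *replay*.

### B. Related Work

Private change detection has mostly been studied at the event level. The procedures in [10], [11] use a trusted collector, and [13] treats local privacy. The multi-stream procedure of Zhang, Xie, and Zhang [12] also uses a trusted collector and event-level DP. Its delay bound retains the sum of the local divergences.

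At the node level, [14] and [15] prolong monitoring by spending the privacy budget only on significant local changes. Cohen et al. [16] show that threshold monitoring on worst-case streams needs a threshold of order $\log T$. We require accuracy only for a synchronized stochastic change, so a fixed network can run arbitrarily long.

The closest lower bounds are those of Balcer et al. [17] and Cheu and Ullman [18]. They bound the sample complexity of one-round shuffle protocols that remain private when a constant fraction of the users drop out. Without collusion, one round suffices to compute any finite function securely [9], [19]. Our lower bound needs only one colluder, allows correlated keys and occasional interaction, and gives the leading constant of the delay.

Several ingredients are borrowed. The tracing identity in Appendix C is from fingerprinting codes [20]–[22], and changing one user at a time is the hybrid method of [18]. Our detectors use voting among local tests [15], [23], thresholded histograms [24] with one-sided noise [25], and the protocol of [9].

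### C. Contributions

Let $I_1\ge\dots\ge I_N$ be the local Kullback-Leibler (KL) divergences. We assume independent nominal nodes and $\delta$ at most a small multiple of $c/N^2$, where $c\ge1$.

- We prove a decoupling theorem and deduce a nonasymptotic delay bound for every private scheme (Theorems 2 and 3).
- For one-way schemes, we show that the optimal information rate lies between $I_G$ and $I_{g+1}$, for explicit ranks $g<G$, whenever $G$ nodes are affected (Theorem 4). This gives the exact first-order minimax delay for a decrease in the mean p-value of at least $G$ nodes (Corollary 1).
- For independent nodes and $T^r$ sessions of interaction, we bound the rate on both sides by $\min\{I_i/(1-r),\sum_{n\ge i}I_n\}$, at two explicit ranks $i$. Without collusion, a trimmed sum is attained with no session at all (Theorem 5).
- We show that one-way schemes need linear delay for anomalies that preserve the marginals, and admit stealthy attacks of positive rate (Corollary 2).

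### D. Organization

Section II states the problem, and Section III gives two detectors. Section IV contains the results, Section V an example, and Section VI concluding remarks. Proofs are in the Appendix. Logarithms are natural, and $[N]=\{1,\dots,N\}$. Table I lists the main symbols.

| Symbol | Definition |
|---|---|
| $N$, $c$, $k$ | Network size, number of colluders, $\lceil N/c\rceil$ |
| $T$, $\tau$, $\Gamma$, $D$ | Horizon, change-point, alarm time, delay |
| $\alpha$, $\beta$, $\kappa$ | False alarm level, miss level, $1-\alpha-\beta$ |
| $R$ | Session budget |
| $I_n$, $\mathcal I$ | Local KL divergence, optimal information rate |
| $g$, $G$, $K$ | Ranks in Eqs. (9), (3), (4) |

TABLE I: Common symbols.

## II. PROBLEM DESCRIPTION

Node $n$ observes $x_{t,n}$, in a standard Borel space, at times $t=1,\dots,T$. The vectors $\mathbf x_t=(x_{t,1},\dots,x_{t,N})$ are independent, with

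$$\mathbf x_t\sim\begin{cases}P_0=P_{0,1}\otimes\dots\otimes P_{0,N},& t<\tau,\\ P_1,& t\ge\tau.\end{cases}$$

The law $P_1$ may make the nodes dependent. Its marginals $P_{1,n}$ have log-likelihood ratios $\ell_n=\log(dP_{1,n}/dP_{0,n})$ and finite divergences $I_n=\int\ell_n\,dP_{1,n}$. We number the nodes so that $I_1\ge\dots\ge I_N$.

A *scheme* operates as follows.

1. A trusted setup gives each node and the operator a private state. The joint law of the states is arbitrary and independent of the data. The states include all keys and coins.
2. At each time, each node sends the operator a message, which is any function of what the node knows.
3. From what it knows, the operator may call a *session*. An ideal trusted party then performs any randomized computation on the knowledge of all parties and returns a private output to each. This idealizes a run of secure multiparty computation.
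4. The operator either continues or raises the alarm, which halts the scheme. The alarm time is $\Gamma\in\{1,\dots,T,\infty\}$.

A scheme has *budget* $R$ if the expected number of sessions under nominal data is at most the integer $R$. It is *one-way* if it never calls a session. The architecture of [1] is one-way, because its auxiliary node handles only data-independent keys.

The *view* of $C\subset[N]$ is everything known to the operator and the nodes in $C$ at time $\min(\Gamma,T)$. Two random variables are *$(\epsilon,\delta)$-close* if $\mathbb P(X\in A)\le e^\epsilon\mathbb P(X'\in A)+\delta$ for all $A$, and likewise with $X$ and $X'$ exchanged.

**Definition 1:** A scheme is *$c$-private* if, for every $C$ with $|C|\le c$, the views of $C$ are $(\epsilon,\delta)$-close on any two data arrays that differ only in the stream of one node outside $C$.

Fix $0<\epsilon\le1$, $0<\delta<1/2$, and $\alpha,\beta>0$ with $\kappa\triangleq1-\alpha-\beta>0$. A scheme *attains delay* $D$ if

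$$\mathbb P_\infty(\Gamma\le T)\le\alpha,\qquad \mathbb P_\tau(\Gamma\ge\tau+D)\le\beta\quad(1\le\tau\le T-D+1).\tag{1}$$

We constrain a false alarm probability because a mean false alarm period can be inflated by an event of probability $\delta$ on which privacy is abandoned.

Let $D^*$ be the least delay attained by a $c$-private scheme with budget $R=R(T)$. The *information rate* $\mathcal I$ denotes any limit point of $(\log T)/D^*$ as $T\to\infty$ with the other parameters fixed. For independent nodes without privacy, the rate is $\sum_n I_n$.

## III. SOLUTION APPROACH

### A. Local Data Processing

Node $n$ uses a score $s_n$ with $\int e^{s_n}dP_{0,n}\le1$, for example $s_n=\ell_n$. Given a threshold $h_n>0$, a window length $d$, and $w=\lceil d^{1/3}\rceil$, it *marks* time $j$ if

$$\sum_{t=j}^{j+d-1}s_n(x_{t,n})\ge h_n\qquad\text{and}\qquad\sum_{t=j}^{j+w-1}s_n(x_{t,n})>0.$$

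The *grid* consists of the times congruent modulo $w^2$ to a public, uniformly random offset. A mark at $j$ raises a *flag*, $f_{t,n}=1$, at the first grid time $t\ge j+d-1$. All other $f_{t,n}$ are zero. The second condition and the grid make the affected nodes flag simultaneously with high probability.

### B. Private Stream Aggregation

Split $\epsilon=\epsilon_1+\epsilon_2$ in the ratio $\sqrt{\log(1/\delta)}:\sqrt{\log(2/\beta)}$, and put $z_0=1+\epsilon_1^{-1}\log(1/\delta)$. Let $\mathcal Z(\epsilon,\delta,\beta)$ be the law on $[0,\infty)$ with density proportional to

$$e^{-\epsilon_1(z_0-z)}\ \text{ for }z\le z_0,\qquad e^{-\epsilon_2(z-z_0)}\ \text{ for }z>z_0.\tag{2}$$

A variable $Z$ with this law satisfies $\mathbb P(Z\ge z_0+u)\le e^{-\epsilon_2u}$ for $u\ge0$. Hence $\mathbb P(Z\ge G)\le\beta/2$, where

$$G=G(\epsilon,\delta,\beta)\triangleq\Big\lceil1+\epsilon^{-1}\big(\sqrt{\log(1/\delta)}+\sqrt{\log(2/\beta)}\big)^2\Big\rceil.\tag{3}$$

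**Algorithm 1** One-way detector, with modulus $M=N+\lceil z_0+2\epsilon_2^{-1}\log T\rceil$

1. The setup draws independent uniform keys $k_{t,n}\in\mathbb Z_M$ and noises $Z_t\sim\mathcal Z(\epsilon,\delta,\beta)$. Node $n$ receives its keys. The operator receives $a_t=-\sum_nk_{t,n}-\lfloor Z_t\rfloor \bmod M$.
2. Node $n$ *votes*, $v_{t,n}=1$, at its first flag, and sets $v_{t,n}=0$ at all other times. It sends $v_{t,n}+k_{t,n}\bmod M$.
3. The operator adds $a_t$ to the messages and represents the result by $y_t\in(N-M,N]$. It raises the alarm if $y_t>0$.

The auxiliary node of [1] can supply $a_t$. For a fixed network, each message has $O(\log\log T)$ bits.

### C. Detection with Sessions

Put

$$G'=G\big(\tfrac{\epsilon}{8},\tfrac{\delta}{8e^{\epsilon}},\tfrac\beta2\big),\qquad K\triangleq2(G'+c+1),\tag{4}$$

and assume $K\le N$ and $I_K>0$. Divide time into *periods* of length $B=\lceil T/(R+1)\rceil$, with a session between consecutive periods. Each node $n\le K$ now votes at its first flag of each period. With weights $\mu_n=\min(1,I_n/I_K)$, define

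$$V_t=\sum_{n\le K}v_{t,n},\qquad W_t=\sum_{n=1}^N\mu_nf_{t,n}-\sum_{n>K}\mu_n.$$

Both are at most $K$. The *record* $b_t$ is the maximum of zero and all values $\min(V_s,W_s)$ from earlier periods. Raising the alarm threshold by the record prevents privacy loss from accumulating over periods.

We use the following result.

**Fact 1 (Beimel et al. [9]):** For any finite input sets there are a key generator, $N$ encoders, and a decoder with the following properties. Given a Boolean function $F$ of $N$ inputs, the generator produces one key per node. Each node encodes its input with its key, and the decoder recovers the value of $F$ from the messages. For every $C$, the joint law of the keys of $C$ and the other messages depends on $F$ and the other inputs only through the *residual function*, which is $F$ with the inputs outside $C$ fixed.

**Algorithm 2** Detector with at most $R$ sessions

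1. Before each period, the setup or session computes the record. For each $t$ in the period, it draws independent $Z_t,Z_t'\sim\mathcal Z(\epsilon/8,\delta/(8e^\epsilon),\beta/2)$. It outputs only fresh keys for the following function of the inputs $(f_{t,n},v_{t,n})_n$:
$$F_t=\mathbb I\{\min(V_t-Z_t,\,W_t-Z_t')>b_t+K/2+c\}.$$
2. At time $t$, each node sends its encoded input.
3. The operator raises the alarm if it decodes $F_t=1$.

When $c=0$, there is a *one-way variant*. Take $B=1$, and let $F_t$ receive the nodes' entire flag histories and compute $b_t$ itself. All keys can then be generated at setup.

## IV. ANALYSIS

### A. Differential Privacy

**Lemma 1:** Let $\mathbf Z$ have independent coordinates with law $\mathcal Z(\epsilon,\delta,\beta)$. Suppose $\mathbf u'$ is obtained from $\mathbf u$ by lowering at most one coordinate and raising at most one other, each by at most $1$. Then $\mathbf u-\mathbf Z$ and $\mathbf u'-\mathbf Z$ are $(\epsilon,\delta)$-close.

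**Theorem 1:** For every $T$, Algorithm 1 is $(N-1)$-private, Algorithm 2 is $c$-private, and its one-way variant is $0$-private.

*Proof.* See Appendix A for both statements. ∎

### B. Limits on Anomaly Detection Performance

In this subsection, $1\le c\le N-1$ and $k=\lceil N/c\rceil$. Consider tables $x$ with one row per node and $m$ columns. A *test* is a function $\Phi(x,\omega)\in\{0,1\}$ of the table and an independent random seed $\omega$.

**Definition 2:** A test is *$c$-private* if, for each $C$ with $|C|\le c$, there is a variable $\mathcal V_C(x,\omega)$ such that:

(i) $\mathcal V_C$ does not depend on the rows $x_C$, and $\Phi$ is a function of $(x_C,\mathcal V_C)$;

(ii) for all sets $A$ and all tables $x,x'$ differing in one row outside $C$,

$$\mathbb P\big(\mathcal V_C(x)\in A,\ \Phi(x)=1\big)\le e^\epsilon\,\mathbb P\big(\mathcal V_C(x')\in A,\ \Phi(x')=1\big)+\delta.\tag{5}$$

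Fixing some columns of a $c$-private test leaves a $c$-private test of the other columns.

**Lemma 2:** Run a $c$-private scheme on nominal data up to the start of a fixed time interval, and on a table $x$ during the interval. Let $\Phi=0$ if a session or the alarm occurs in the interval, and $\Phi=1$ otherwise. Then $\Phi$ is a $c$-private test.

*Proof.* See Appendix B. ∎

Let $\Pi=\Pi_1\otimes\dots\otimes\Pi_N$ be a product law for one column. A *coupling* is any law $Q$ with the same marginals. For $S\subseteq[N]$, let $Q_S$ draw the entries in $S$ jointly from $Q$ and the others independently from their marginals. For a distribution $\nu$ on subsets, put $Q_\nu=\sum_S\nu(S)Q_S$. Write $\Phi[Q]$ for $\mathbb P(\Phi=1)$ when the columns are i.i.d. with law $Q$.

**Theorem 2 (Decoupling):** For every integer $L\ge1$ there is a random distribution $\nu$ on subsets of $[N]$ that always satisfies $\nu([N])\ge L^{1-2k}$ and has the following property. For every $m$, every $c$-private test $\Phi$ on $m$ columns, and every $\Pi$ and coupling $Q$,

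$$\big|\mathbb E_\nu\Phi[Q_\nu]-\Phi[\Pi]\big|\le kN\eta,\qquad\eta\triangleq\pi\big(e^\epsilon/\sqrt L+2\delta\big).\tag{6}$$

*Proof.* See Appendix C. ∎

Neither the fraction $L^{1-2k}$ nor the error depends on $m$ or $Q$. The idea is that a coalition can replay on many disjoint sets of columns. If the answers revealed where its data agree with those of the other nodes, it could trace one of those nodes.

The link to delay is as follows. At one nominal node, roughly a fraction $e^{-DI_n}$ of the blocks of length $D$ look anomalous. A coupling can align these blocks across the network, so that they look like real anomalies. By Theorem 2, a constant share of them can be aligned without a large effect on the false alarm probability.

**Theorem 3:** Let $g\in\{0,\dots,N-1\}$ satisfy $110kN\delta\le\xi\triangleq\kappa e^{-g\epsilon}$, and put $L=\lceil(51kNe^\epsilon/\xi)^2\rceil$. Suppose a $c$-private scheme with budget $R$ attains delay $D$. Let $\lambda\ge0$ be such that, for data i.i.d. from $P_1$,

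$$\mathbb P\Big(\max_{n>g}\sum_{t=1}^D\ell_n(x_{t,n})>\lambda\Big)\le\frac\kappa2.\tag{7}$$

Then

$$T\le(R+1)\,D\,e^{\lambda}\,L^{2k+1}.\tag{8}$$

*Proof.* See Appendix D. ∎

The classical change-of-measure bound [3] has a sum over nodes where Eq. (7) has a maximum.

*Remark 1:* Take $g=0$. If $c$ is proportional to $N$, then $L^{2k+1}$ is polynomial in $N$, so the bound takes effect at polynomial horizons. For $c=1$ this factor is $e^{O(N\log N)}$, and the conclusion concerns much longer horizons.

*Remark 2:* Tolerating one node failure can have the same effect as tolerating one colluder. Suppose the nodes use independent coins and the operator sees only the sums of their messages. Suppose also that the full stream of sums stays private when any one node is absent. Taking $\mathcal V_{\{n\}}$ to include the coins of node $n$ and the sums of the other messages gives Definition 2 with $c=1$, and Theorem 3 applies.

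### C. Analytical Privacy-Anomaly Detection Tradeoff

For $1\le c\le N-1$, we now assume $110kN\delta\le\kappa$ and set

$$g\triangleq\Big\lfloor\frac1\epsilon\log\frac{\kappa}{110kN\delta}\Big\rfloor.\tag{9}$$

Then $g+1\le G\le K$. For fixed $\epsilon,\alpha,\beta$, both $g$ and $G$ equal $(1+o(1))\epsilon^{-1}\log(1/\delta)$ as $\log(1/\delta)/\log N\to\infty$.

**Theorem 4 (One-way schemes):** Let $R=0$, $1\le c\le N-1$, $110kN\delta\le\kappa$, $G\le N$, and $I_G>0$. Then

$$I_G\le\mathcal I\le I_{g+1},$$

and Algorithm 1 achieves every rate below $I_G$. In particular, if at least $G$ nodes have divergence $I$ and none has more, then $D^*\sim(\log T)/I$, however many nodes are affected.

*Proof.* See Appendix E. ∎

The data-driven setting of [1] uses p-values and leaves the anomaly unspecified. For $0<\gamma<1/2$, define

$$I(\gamma)=\max_{\theta>0}\big\{\theta\gamma-\log\big(\tfrac2\theta\sinh\tfrac\theta2\big)\big\}.$$

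**Corollary 1:** Keep the assumptions of Theorem 4 on $R,c,\delta$, and $N$. Let the observations be p-values, and require Eq. (1) uniformly over the following models. Before the change, each node's p-values are i.i.d. uniform, with any dependence between nodes. After it, the vectors are i.i.d. and at least $G$ nodes have mean at most $1/2-\gamma$. Then the minimax delay is asymptotic to $(\log T)/I(\gamma)$.

*Proof.* See Appendix E. ∎

For schemes with sessions, define

$$\varphi_i(r)=\min\Big\{\frac{I_i}{1-r},\ \sum_{n\ge i}I_n\Big\},$$

with the first term omitted when $r=1$.

**Theorem 5 (Price of interaction):** Let the nodes also be independent after the change, and let $K\le N$ and $I_K>0$.

(a) If $c\ge1$, $110kN\delta\le\kappa$, and $\log(R+1)/\log T\to r\in[0,1]$, then

$$\varphi_K(r)\le\mathcal I\le\varphi_{g+1}(r).$$

In particular, if all $I_n=I$ and $1/(1-r)\le N-K+1$, then $D^*\sim(1-r)(\log T)/I$.

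(b) If $c=0$, then $\mathcal I\ge\sum_{n\ge K}I_n$ even for $R=0$.

*Proof.* See Appendix F. ∎

Thus, for identical nodes and $c\ge1$, a speedup by a factor $s\in(1,N-K+1]$ takes $T^{1-1/s+o(1)}$ sessions.

The conclusion of [1] asks for private countermeasures against stealthy attacks. The next result limits what node-private one-way schemes can offer.

**Corollary 2:** Let $1\le c\le N-1$ and $110kN\delta\le\kappa$, and take $L$ from Theorem 3 with $g=0$. Consider a $c$-private one-way scheme with $\mathbb P_\infty(\Gamma\le T)\le\alpha$.

(a) If $P_1$ has the same marginals as $P_0$, every attained delay satisfies $D\ge T/L^{2k+1}$.

(b) Suppose $\ell_n\le\lambda$ for all $n$, and an attacker controls the data. The attacker can draw each $\mathbf x_t$ from $P_1$ with probability $e^{-\lambda}L^{1-2k}/2$, and otherwise from a compensating law, while keeping $\mathbb P(\Gamma\le T)\le\alpha+\kappa/8$. The attack rate does not depend on $T$.

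*Proof.* See Appendix D. ∎

## V. NUMERICAL ILLUSTRATION

Consider $N=10^4$ identical independent nodes, all affected, with $\epsilon=1$, $\delta=10^{-12}$, and $\alpha=\beta=0.05$. Then $G=53$. For $c=1$ we have $g=4$ and $K=940$, and for $c=0$ we have $K=938$. Table II evaluates the theorems. Its entries describe the limit $T\to\infty$, subject to Remark 1, and are not simulation results.

| Setting | Speedup $\mathcal I/I$ over one node |
|---|---|
| No privacy | 10,000 |
| One-way, $c=0$ | at least 9,063 |
| One-way, any $c\ge1$ | exactly 1 |
| $c=1$, $T^{1/2}$ sessions | exactly 2 |
| $c=1$, $T^{0.99}$ sessions | exactly 100 |
| $c=1$, a session at every step | between 9,061 and 9,996 |

TABLE II: First-order speedup under node-level privacy.

## VI. CONCLUDING REMARKS

Under the assumptions of Section IV, a one-way detector that protects whole streams against one colluder cannot add up evidence at first order. For equally informative nodes, one vote per node is optimal, and any fixed speedup costs a number of sessions polynomial in $T$.

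Several limitations remain. For heterogeneous nodes, the two bounds use different ranks and need not coincide. The converse assumes independent nominal nodes, although Corollary 1 is minimax over dependent ones. Privacy is information-theoretic, and computation by a second trusted server on data-dependent shares counts as a session. Algorithm 2 and its variant use generic keys of exponential size. Efficient versions and the exact critical rank are open problems.

## APPENDIX

### A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Let $p$ be the density in Eq. (2). Suppose coordinate 1 is lowered by $a$ and coordinate 2 is raised by $a'$, with $a,a'\in[0,1]$. At the output $\mathbf u-\mathbf z$, the likelihood ratio is

$$\frac{p(z_1)}{p(z_1-a)}\cdot\frac{p(z_2)}{p(z_2+a')}.$$

This is at most $e^{\epsilon_1}e^{\epsilon_2}$ when $z_1\ge1$. Moreover,

$$\mathbb P(Z_1<1)\le\frac{e^{\epsilon_1}-1}{e^{\epsilon_1z_0}-1}\le e^{-\epsilon_1(z_0-1)}=\delta.$$

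The hypothesis is symmetric in $\mathbf u$ and $\mathbf u'$, which proves the lemma.

For Theorem 1, condition on the grid and let the scheme run to time $T$ regardless of alarms. The actual view is a function of this longer view.

*Algorithm 1.* The messages from outside $C$ are i.i.d. uniform and independent of the noise and the keys of $C$. Given all messages, $a_t$ is determined by $\sum_nv_{t,n}-\lfloor Z_t\rfloor=\lceil\sum_nv_{t,n}-Z_t\rceil$. The view is therefore a randomized function of the data of $C$ and the vector $(\sum_nv_{t,n}-Z_t)_t$. Changing one stream adds, removes, or moves at most one vote, so Lemma 1 applies.

*Algorithm 2.* By Fact 1, the view is a randomized function of the data of $C$ and the residual functions of $F_1,\dots,F_T$. Call $t$ *live* if $\min(V_t,W_t)>b_t+K/2$. This property does not involve the noise. The coalition can change $V_t$ and $W_t$ by at most $c$, and the noise is nonnegative. Hence the residual function is identically zero unless $t$ is live.

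Each data array has at most one live time. A period contains at most $K$ votes, so $V_t>K/2$ holds at most once in it. In all periods after a live time, $b_t>K/2$, and a live time would require $\min(V_t,W_t)>K$.

Fix two neighboring arrays. At most two times are live for either of them. At those times, the residual functions are determined by the data of $C$ and the numbers $V_t-b_t-Z_t$ and $W_t-b_t-Z_t'$. Changing one stream changes each of $V_t,W_t,b_t$ by at most 1. Thus at most four noisy numbers are shifted, each by at most 2. Eight applications of Lemma 1 with parameters $(\epsilon/8,\delta/(8e^\epsilon))$ give $(\epsilon,\delta)$-closeness.

In the one-way variant, $C$ is empty and the residual function is the value of $F_t$. The same argument applies. ∎

### B. Proof of Lemma 2

Let $\omega$ contain the setup and all data and session coins before the interval. Let $\mathcal V_C$ contain the view of $C$ before the interval. If the scheme has not yet halted, let it also contain the messages that the nodes outside $C$ would send throughout the interval if no session or alarm occurred. These messages do not depend on $x_C$.

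From $(x_C,\mathcal V_C)$ one can compute the messages of $C$ and run the operator's rule until its first session or alarm. This determines $\Phi$ and proves (i).

The actual view also determines $\Phi$. When $\Phi=1$, it determines $\mathcal V_C$ as well, since all the listed messages were really sent. Hence $\{\mathcal V_C\in A,\Phi=1\}$ is an event of the actual view. Apply Definition 1 and average over the earlier data to obtain Eq. (5). ∎

### C. Proof of Theorem 2

*Step 1: Replays.* Fix $C$ with $|C|\le c$. Fix two tables for the nodes outside $C$ that differ in one row, and $L$ tables for $C$. Let $\Phi_l$ and $\Phi'_l$ be the values of the test when the $l$th table for $C$ is combined with the first and second outside table, all with the same seed. We claim that, for real $y_1,\dots,y_L$,

$$\Big|\mathbb E\sum_ly_l(\Phi_l-\Phi_l')\Big|\le e^\epsilon\,\mathbb E\Big|\sum_ly_l\Phi_l'\Big|+2\delta\sum_l|y_l|.\tag{10}$$

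Let $p,p'$ be the densities of $\mathcal V_C$ for the two outside tables, with respect to a common measure. By (i), the $l$th replay is a $\{0,1\}$-valued function $\psi_l(\mathcal V_C)$. Let $\tilde p$ be $p$ clipped to $[e^{-\epsilon}p',e^\epsilon p']$. Eq. (5), used in both directions, gives

$$\int\psi_l\,(p-e^\epsilon p')^+\le\delta,\qquad\int\psi_l\,(e^{-\epsilon}p'-p)^+\le\delta.$$

Hence $\int\psi_l|p-\tilde p|\le2\delta$. Also $|\tilde p-p'|\le e^\epsilon p'$. Integrating $\sum_ly_l\psi_l$ against $(p-\tilde p)+(\tilde p-p')$ proves Eq. (10).

*Step 2: Tracing.* Let $U$ and $C$ be disjoint, with $|C|\le c$. Let $\nu$ and $\nu'$ be fixed distributions on subsets of $U$ and $C$, respectively. Draw $p_1,\dots,p_L$ independently from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Form sets $S_l\subseteq U$ by including each node independently with probability $p_l$.

For each column $j$, independently draw a uniform label $l_j\in[L]$, sets $A_j\sim\nu$ and $A_j'\sim\nu'$, and columns $X_j\sim Q$ and $X'_j\sim\Pi$. In *table $l$*, column $j$ uses $X_j$ at the nodes of

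$$(A_j\cap S_{l_j})\cup A_j'\ \text{ if }l_j=l,\qquad A_j\cap S_{l_j}\ \text{ if }l_j\ne l,\tag{11}$$

and uses $X_j'$ elsewhere. The $L$ tables agree outside $C$. Let $\Phi_l$ be the value of the test on table $l$, with a common seed. We claim that

$$\big|\mathbb E[\Phi_1\mid S_1=U]-\mathbb E[\Phi_1\mid S_1=\emptyset]\big|\le|U|\,\eta.\tag{12}$$

Define

$$H(p)=\sum_{S\subseteq U}p^{|S|}(1-p)^{|U|-|S|}\,\mathbb E[\Phi_1\mid S_1=S],\qquad Y_{n,l}=\frac{\mathbb I\{n\in S_l\}-p_l}{\sqrt{p_l(1-p_l)}}.$$

Differentiation gives $\sum_{n\in U}\mathbb E[\Phi_1Y_{n,1}\mid p_1=p]=\sqrt{p(1-p)}\,H'(p)$. Integrating over $p$ and using the symmetry of the labels,

$$\sum_{n\in U}\mathbb E\sum_{l}Y_{n,l}\Phi_l=\frac L\pi\big(H(1)-H(0)\big).\tag{13}$$

Fix $n\in U$. Redraw its memberships in $S_1,\dots,S_L$ independently given the $p_l$, and call the resulting test values $\Phi_l'$. Only row $n$ changes. Conditionally on everything except the original memberships of $n$, the $\Phi_l'$ are fixed and the $Y_{n,l}$ are independent with mean 0 and variance 1. Thus

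$$\mathbb E\sum_lY_{n,l}\Phi_l'=0,\qquad\mathbb E\Big|\sum_lY_{n,l}\Phi'_l\Big|\le\sqrt L,\qquad\mathbb E|Y_{n,l}|\le1.$$

Apply Eq. (10) conditionally on everything except the seed, and then average. This gives $|\mathbb E\sum_lY_{n,l}\Phi_l|\le e^\epsilon\sqrt L+2\delta L$. Eq. (13) now yields Eq. (12).

*Step 3: One group.* For a set $C$, let $\nu_C$ choose $C$ with probability $1/L$ and the empty set otherwise. We claim that, for $|C|\le c$,

$$\big|\Phi[Q_{\nu_C}]-\Phi[\Pi]\big|\le|C|\,\eta.\tag{14}$$

Take $C'\subset C$ and $n\in C\setminus C'$. Apply Step 2 with $U=\{n\}$, coalition $C'$, and deterministic sets $A_j=\{n\}$ and $A'_j=C'$. Since $Q_{\{n\}}=\Pi$, the columns of table 1 with $l_j\ne1$ have law $\Pi$, whatever the sets $S_l$ are. Those with $l_j=1$ have law $Q_{C'\cup S_1}$. Thus Eq. (12) states that $|\Phi[Q_{\nu_{C'\cup\{n\}}}]-\Phi[Q_{\nu_{C'}}]|\le\eta$. Adding the nodes one at a time proves Eq. (14).

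*Step 4: Induction.* Partition $[N]$ into groups $C_1,\dots,C_k$ of size at most $c$, and let $U_i=C_1\cup\dots\cup C_i$. We construct a random distribution $\nu_i$ on subsets of $U_i$, not depending on $\Phi$ or $Q$. It will satisfy $\nu_i(U_i)\ge L^{1-2i}$ and Eq. (6) with error $iN\eta$, for all tests and couplings. Step 3 provides $\nu_1=\nu_{C_1}$.

Given $\nu_i$, apply Step 2 with $U=U_i$, $C=C_{i+1}$, $\nu=\nu_i$, and $\nu'=\nu_C$. The sets $S_2,\dots,S_L$ are drawn independently of $\nu_i$.

First set $S_1=U$. Let $\nu_{i+1}$ be the law of the set in Eq. (11) for $l=1$, conditionally on $\nu_i,S_2,\dots,S_L$. The columns of table 1 are then conditionally i.i.d. with law $Q_{\nu_{i+1}}$. The event $\{l_j=1,A_j=U,A_j'=C\}$ shows that $\nu_{i+1}(U_{i+1})\ge\nu_i(U_i)/L^2$.

We pass from this table to i.i.d. columns with law $\Pi$ in three moves.

1. Replace $S_1=U$ by $S_1=\emptyset$. By Eq. (12), the mean of $\Phi$ changes by at most $|U|\eta$.
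2. Condition on $\nu_i$, the sets $S_l$, the labels, and the columns with $l_j\ne1$. The remaining columns are i.i.d. with law $Q_{\nu_C}$, and the test restricted to them is $c$-private. By Eq. (14), giving them law $\Pi$ changes the mean by at most $|C|\eta$.
3. Given $\nu_i$ and the sets $S_l$, the columns are now i.i.d. with law
$$\frac1L\sum_l\sum_A\nu_i(A)\,Q_{A\cap S_l}=\bar Q_{\nu_i},\qquad\bar Q\triangleq\frac1L\sum_lQ_{S_l}.$$
Here we used $(Q_S)_A=Q_{A\cap S}$. The law $\bar Q$ is a coupling and is independent of $\nu_i$. By the induction hypothesis, passing to $\Pi$ changes the mean by at most $iN\eta$.

Since $|U|+|C|\le N$, the total is at most $(i+1)N\eta$. Take $\nu=\nu_k$. ∎

### D. Proofs of Theorem 3 and Corollary 2

A column is now a block of $D$ consecutive times, and $\Pi$ is its nominal law.

*Step 1: A block that triggers the alarm.* Let $\mathcal A$ be the event that the maximum in Eq. (7) is at most $\lambda$. Define $\tilde P$ by drawing a post-change block conditioned on $\mathcal A$, and then replacing rows $1,\dots,g$ by independent nominal rows.

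Suppose the change occurs at the start of a block. By Eq. (1), the alarm falls in that block with probability at least $\kappa$. After conditioning on $\mathcal A$, the probability is at least $\kappa/2$. The alarm time is part of the operator's view, so we may apply privacy once for each replaced row. For a block with law $\tilde P$ preceded by nominal data, this gives

$$\mathbb P(\Gamma\text{ lies in the block})\ge\xi/2-g\delta.\tag{15}$$

*Step 2: Hiding the block in a coupling.* The event $\mathcal A$ has probability at least $1/2$. Hence every marginal satisfies $\tilde P_n\le2e^\lambda\Pi_n$. With $q=e^{-\lambda}/2$, the law

$$Q=q\tilde P+(1-q)\bigotimes_{n=1}^N\frac{\Pi_n-q\tilde P_n}{1-q}\tag{16}$$

is therefore a coupling. For $\nu$ from Theorem 2, we have $Q_\nu\ge\rho\tilde P$, where $\rho=qL^{1-2k}$.

*Step 3: A quiet interval.* Let $J=\lceil8(R+1)/\xi\rceil$ and $m=\lfloor T/(JD)\rfloor$. Suppose for now that $m\ge1$, and take $J$ disjoint intervals of $m$ blocks each. Under nominal data, the expected number of intervals containing a session or the alarm is at most $R+1$. For one of them, the test in Lemma 2 therefore satisfies $\Phi[\Pi]\ge1-\xi/8$. By Theorem 2,

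$$\mathbb E_\nu\Phi[Q_\nu]\ge1-\xi/8-kN\eta.\tag{17}$$

*Step 4: Planting.* Draw a uniformly chosen column from $\tilde P$. If the other columns have law $\Pi$, Eq. (15) bounds the mean of $\Phi$ by $1-\xi/2+g\delta$. Condition on the position and content of the planted column, and apply Theorem 2 to the other columns. When those have law $Q_\nu$, the mean of $\Phi$ is at most

$$1-\xi/2+g\delta+kN\eta.\tag{18}$$

Given $\nu$, the planted table has density $m^{-1}\sum_j(d\tilde P/dQ_\nu)(X_j)$ with respect to $Q_\nu^{\otimes m}$, where $X_j$ is column $j$. The summands are independent, have mean 1, and lie in $[0,1/\rho]$. The density has variance at most $1/(m\rho)$, so the total variation distance is at most $1/(2\sqrt{m\rho})$. Comparing Eqs. (17) and (18),

$$\frac1{2\sqrt{m\rho}}\ge\frac{3\xi}8-(g+4\pi kN)\delta-\frac{2\pi kNe^\epsilon}{\sqrt L}\ge\frac\xi8.$$

The last inequality uses $(1+4\pi)/110<1/8$ and $2\pi/51<1/8$. Thus $m\le32e^\lambda L^{2k-1}/\xi^2$, which also holds if $m=0$. Finally,

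$$T<(m+1)JD\le297\,\xi^{-3}(R+1)De^\lambda L^{2k-1}.$$

Since $297\xi^{-3}\le L^2$, Eq. (8) follows.

*Corollary 2.* Part (a) is Eq. (8) with $g=R=\lambda=0$. For part (b), use single times as columns, the interval $[1,T]$, and $\tilde P=P_1$ in Eq. (16). The attacker draws $\nu$ and then samples from $Q_\nu\ge\rho P_1$. Here $\Phi=\mathbb I\{\Gamma>T\}$, and the error in Theorem 2 is $kN\eta\le\kappa/8$. ∎

### E. Proofs of Theorem 4 and Corollary 1

*Converse.* Fix $\zeta>0$. By the weak law of large numbers, Eq. (7) holds for all $D$ with $\lambda=D(I_{g+1}+\zeta)+O(1)$. Theorem 3 gives

$$\log\frac T{R+1}\le D(I_{g+1}+\zeta)+\log D+O(1).\tag{19}$$

With $R=0$ and $\zeta\downarrow0$, we obtain $\mathcal I\le I_{g+1}$.

*Synchronization.* By Markov's inequality, a nominal window is marked with probability at most $e^{-h_n}$. Given a change at $\tau$, let $t^*$ be the first grid time at or after $\tau+d-1$. Then $t^*<\tau+d+w^2$. As $d\to\infty$, the following hold with probability $1-o(1)$, uniformly in $\tau$.

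- **(S1)** Every node whose post-change mean score exceeds $\limsup h_n/d$ flags at $t^*$.
- **(S2)** Every flag before $t^*$ comes from a window lying entirely before $\tau$.

For (S1), such a node marks $\tau$ by the weak law of large numbers.

For (S2), a flag before $t^*$ comes from a mark $j<\tau$. If $\tau-d<j\le\tau-w$, the first $w$ scores of the window are nominal. Under $P_{0,n}$, either $s_n=0$ almost surely or $\mathbb Ee^{s_n/2}<1$. In both cases, these $w$ scores have a positive sum with probability exponentially small in $w$. A union bound over at most $Nd$ pairs $(n,j)$ excludes such marks. A mark with $\tau-w<j<\tau$ raises a flag before $t^*$ only if $[\tau+d-w,\tau+d-2]$ contains a grid time. This has probability at most $1/w$.

*Achievability.* Run Algorithm 1 with

$$s_n=\ell_n,\qquad h_n=(1+\zeta)\log T,\qquad d=\lceil(1+2\zeta)(\log T)/I_G\rceil.$$

With probability at least $1-1/T$, all $Z_t<M-N$, and then $y_t=\sum_nv_{t,n}-\lfloor Z_t\rfloor$ for every $t$. The probability that any nominal window is marked is at most $NT^{-\zeta}$. Without votes, $y_t\le0$, so the false alarm probability tends to zero.

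After a change, (S1) and (S2) show that nodes $1,\dots,G$ all vote at $t^*$ with probability $1-o(1)$. The alarm then occurs by $t^*$ unless $Z_{t^*}\ge G$. The miss probability is at most $\beta/2+o(1)$. Thus $D=d+w^2$ is attained for large $T$. Letting $\zeta\downarrow0$ gives $\mathcal I\ge I_G$.

*Corollary 1.* Let $\theta$ be the maximizer defining $I(\gamma)$, and use the score

$$s(p)=\theta(\tfrac12-p)-\log\big(\tfrac2\theta\sinh\tfrac\theta2\big).$$

It satisfies $\int_0^1e^{s(p)}dp=1$, and its post-change mean is at least $I(\gamma)$ at $G$ nodes. The achievability proof, with $I(\gamma)$ in place of $I_G$, uses only the laws of the individual streams. It is uniform over the stated models because $s$ is bounded.

For the converse, take independent nodes, all with post-change density $e^{s(p)}$. This density has mean $1/2-\gamma$ and divergence $I(\gamma)$, so Theorem 4 applies. ∎

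### F. Proof of Theorem 5

*Converse in (a).* For $r<1$, Eq. (19) gives $\mathcal I\le I_{g+1}/(1-r)$.

For the second term, repeat Step 1 of Appendix D with

$$\mathcal A=\Big\{\sum_{n>g}\sum_{t=1}^D\ell_n(x_{t,n})\le\lambda\Big\},\qquad\lambda=D\Big(\sum_{n>g}I_n+\zeta\Big)+O(1),$$

where the constant is chosen so that $\mathcal A$ has probability at least $1-\kappa/2$. Independence now gives $\tilde P\le2e^\lambda\Pi$. If $D\le T$, one of $\lfloor T/D\rfloor$ disjoint blocks contains the nominal alarm with probability at most $1/\lfloor T/D\rfloor$. For that block, Eq. (15) gives $3\xi/8\le2e^\lambda/\lfloor T/D\rfloor$. Hence $\mathcal I\le\sum_{n>g}I_n$.

*Achievability in (a).* Write $\varphi=\varphi_K(r)$. Nodes with $I_n=0$ never flag. Run Algorithm 2 with

$$s_n=\ell_n,\qquad h_n=(1+\zeta)\frac{I_n}\varphi\log T,\qquad d=\Big\lceil(1+2\zeta)\frac{\log T}\varphi\Big\rceil.$$

If $W_t\ge1$, the set $S$ of nodes flagging at $t$ satisfies

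$$\sum_{n\in S}I_n\ge I_K\sum_{n\in S}\mu_n\ge\sum_{n\ge K}I_n\ge\varphi.$$

Given the grid, flags from nominal windows are independent across nodes, and each has probability at most $w^2e^{-h_n}$. The probability that such flags produce $W_t\ge1$ at any time is therefore at most

$$T\,2^Nw^{2N}\,T^{-1-\zeta}=o(1).$$

An alarm requires $W_t>1$, so the false alarm probability tends to zero. After a change, the same bound and (S2) give $b_{t^*}<1$ with probability $1-o(1)$.

A node $n\le K$ flags from a nominal window in the period of $t^*$ with probability at most $(B+w^2)e^{-h_n}$. This tends to zero, because $B+w^2=T^{1-r+o(1)}$, while $I_n/\varphi$ is positive and at least $1-r$. Together with (S1) and (S2), this gives $V_{t^*}=W_{t^*}=K$ with probability $1-o(1)$.

With probability at least $1-\beta/2$, both noises at $t^*$ are below $G'$. Then

$$\min(V_{t^*}-Z_{t^*},\,W_{t^*}-Z'_{t^*})>K-G'=1+K/2+c>b_{t^*}+K/2+c,$$

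so the alarm occurs by $t^*$. Thus $D=d+w^2$ is attained for large $T$, and $\mathcal I\ge\varphi_K(r)$.

*Part (b).* The one-way variant makes the same decisions as Algorithm 2 with $B=1$. It therefore achieves every rate below $\varphi_K(1)=\sum_{n\ge K}I_n$. ∎
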